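# On the Norms in Which Complex Systems Can Be Identified from Finite Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Venkatesh and Dahleh proposed to identify a complex linear system by estimating its best approximation in a simple model set, uniformly over all systems within a given distance of that set. They treated linear parameterizations in three types of norms. We characterize the norms in which this can be done, for discrete-time systems excited from rest. Under two mild axioms on the norm, every one-parameter linear model set is identifiable if and only if the norm satisfies a tail condition, Kalton's property (M\*). In that case a bounded input and data in Gaussian noise suffice for every finite-dimensional subspace, and for rational models of bounded order with a stability margin. The condition has three consequences. 1) A scalar norm that depends monotonically on the Bode magnitude satisfies it only if the norm is a weighted $\mathcal H^2$ norm on finite impulse responses. 2) A scalar gain induced by a symmetric signal norm satisfies it only if the gain is the $\ell_1$ norm on finite impulse responses. With at least two inputs and two outputs, no such gain does. 3) A scalar norm that dominates $\mathcal H_\infty$ and has polynomial sample complexity must exceed $\mathcal H_\infty$ by a factor of order $\log\log N$ on some impulse response of length $N$. We construct a submultiplicative norm that attains this order. It has polynomial sample complexity for the rational models above, with any fixed number of inputs and outputs.**

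***Index Terms*—Control-oriented identification, induced norms, rational models, robust control, sample complexity, undermodeling.**

## I. Introduction

A model used for control design is almost always simpler than the plant. Venkatesh and Dahleh [1] built a theory of identification on this observation. The plant is known only to lie within a distance $\gamma$ of a model set. This prior is *complex*: its Kolmogorov widths do not tend to zero, and no finite experiment determines the plant uniformly well. Their principle of minimizing unmodeled dynamics (MUD) asks instead for the model closest to the plant. They gave uniformly convergent estimators for linearly parameterized models in $\mathcal H^2$, in Hardy–Sobolev spaces, and in $\ell_1$.

The choice of norm decides what the estimate is good for. The motive of [1] was the apparent conflict between identification and robust control, yet $\mathcal H_\infty$ is absent from this list. The proofs use features of the particular norms, and rational model structures are left open. One would like to know whether these restrictions come from the method or from the problem.

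We show that one geometric property settles the matter. An experiment of length $n$ reveals nothing about the impulse response beyond lag $n$. Identification is possible exactly when such a remote tail cannot reverse the ranking of two errors. If this property fails, some linear model set with one parameter cannot be identified, even without noise. If it holds, rational model sets with a stability margin can be identified from noisy data (Theorem 1).

We then apply the criterion to the two families of norms most used in control. Among scalar norms determined by the Bode magnitude, only weighted least squares survives (Theorem 2). Among scalar gains induced by symmetric signal norms, only $\ell_1$ survives, and with several inputs and outputs none does (Theorem 3). Within these families, the choices of $\mathcal H^2$ and $\ell_1$ in [1] were therefore forced, up to a frequency weight.

The conflict with robust control is thus real, and we measure it. On impulse responses of length $N$, the $\ell_1$ norm can exceed the $\mathcal H_\infty$ norm by a factor of order $\sqrt N$. Over all norms that dominate $\mathcal H_\infty$ and have polynomial sample complexity, the best possible order is $\log\log N$ (Theorems 4 and 5).

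Sections II and III fix the setting. Section IV states the problem and discusses earlier work. Section V constructs the input, and Section VI proves the characterization. Sections VII–IX derive its consequences. Three technical lemmas are proved in the Appendix.

## II. Notation

A system with $q$ inputs and $p$ outputs is a series $T(\lambda)=\sum_{k\ge0}t(k)\lambda^k$ with real $p\times q$ coefficients. It acts by convolution on signals that vanish at negative times. It is *scalar* if $p=q=1$. The operator $P_n$ retains the first $n$ coefficients, and $T$ is a finite impulse response (FIR) of length $n$ if $P_nT=T$.

Unless stated otherwise, $|\cdot|$ is the Euclidean or spectral norm. We write

$$\|T\|_1=\sum_k|t(k)|,\qquad \|T\|_\infty=\sup_{|\lambda|<1}|T(\lambda)|,\qquad |T|_L=\max_{k<L}|t(k)|.$$

The imaginary unit is $\mathrm i$. The letter $C$ denotes constants that depend at most on $p$ and $q$.

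## III. Preliminaries

The real system belongs to a real normed space $(\mathcal T,\|\cdot\|)$ that contains the FIR systems. The data are

$$y(t)=Tu(t)+w(t),\qquad t=0,\dots,n-1. \tag{1}$$

The entries of $u$ lie in $[-1,1]$. The noise record is a centered Gaussian vector with covariance at most $\sigma^2I$. This includes the filtered Gaussian noise of [1].

### A. System Spaces

We call $\mathcal T$ *admissible* if it is complete and satisfies two axioms.

- **A1)** For some $C_0$, we have $|t(k)|\le C_0\|T\|$ and $\|E\lambda^k\|\le C_0(1+k)^{C_0}|E|$ for all $T\in\mathcal T$, all $k$, and all matrices $E$.
- **A2)** If a bounded sequence $T_j$ converges coefficientwise to $T$, then $T\in\mathcal T$ and $\|T\|\le\liminf\|T_j\|$.

Examples are $\mathcal H^2$, $\mathcal H_\infty$, $\ell_1$, and the Hardy–Sobolev space with $\|T\|^2=\sum(1+k^2)\operatorname{trace}\,t(k)t(k)^{\mathsf T}$. The axioms make closed balls compact under coefficientwise convergence. Theorems 2, 3, and 5 do not require admissibility.

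### B. Model Sets and Complex Priors

For a nonempty model set $\mathcal G\subset\mathcal T$, the prior of [1] is

$$\mathcal I(\gamma)=\{T\in\mathcal T:\ \|T-G\|\le\gamma\ \text{for some }G\in\mathcal G\}.$$

A *one-parameter* model set is a line $\{\theta G:\theta\in\mathbb R\}$. The rational model set $\mathcal R(d,\rho)$, where $\rho<1$, consists of the systems $B(\lambda)/\phi(\lambda)$. Here $B$ is a real matrix polynomial of degree at most $d$, and $\phi(\lambda)=\prod_{i=1}^d(1-z_i\lambda)$ is real with $|z_i|\le\rho$. It contains every system of order at most $d$ whose poles have modulus at most $\rho$.

We call $\mathcal G$ *regular* if $\{H/(1+\|H\|):H\in\mathcal G-\mathcal G\}$ has compact closure.

*Proposition 1:* In an admissible space, compact sets, finite-dimensional subspaces, the sets $\mathcal R(d,\rho)$, and all their subsets are regular.

*Proof:* Only the rational case needs an argument. Differences lie in $\mathcal R(2d,\rho)$. The corresponding pairs $(B,\phi)$ with $\|B\|_1=1$ form a compact set, on which the coefficients of $B/\phi$ decay at a uniform geometric rate. By A1 and dominated convergence, the map $(B,\phi)\mapsto B/\phi$ is continuous into $\mathcal T\setminus\{0\}$. Hence the elements of norm one in $\mathcal R(2d,\rho)$ form a compact set. ∎

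## IV. Problem Formulation and Discussion

The MUD principle judges an estimate $\hat G\in\mathcal G$ by its excess error

$$e(T,\hat G)=\|T-\hat G\|-\inf_{G\in\mathcal G}\|T-G\|.$$

A small example shows what can go wrong.

*Example 1:* Let the models be the constants $\theta$. For odd $N\ge3$, put

$$T_\pm=\lambda+\tfrac12\lambda^N(1\pm\lambda)^2 .$$

The two systems give identical data before time $N$. In $\mathcal H^2$ and $\ell_1$ this is harmless, since $\theta=0$ is optimal for both. In $\mathcal H_\infty$ we have $\|T_\pm\mp1\|_\infty\le\max_s 2(s+1-s^2)=5/2$. However, $T_+(1)=3$ and $T_-(-1)=-3$. Every $\theta$ therefore has excess error at least $1/2$ for one of the two systems.

We use a demanding definition for positive results and a lenient one for negative results.

*Definition 1:* The set $\mathcal G$ is *identifiable* if, for all $\gamma,\epsilon>0$, $0<\delta<1$, and $\sigma\ge0$, there are a length $n$, an input, and an estimator with the following property. For all noise records in a set of probability at least $1-\delta$, we have $e(T,\hat G)\le\epsilon$ simultaneously for all $T\in\mathcal I(\gamma)$.

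*Definition 2:* The set $\mathcal G$ is *weakly identifiable* if, for all $\gamma,\epsilon>0$, there are a length $n$ and a possibly randomized rule with the following property. For each $T\in\mathcal I(\gamma)$, the rule receives $P_nT$ exactly and returns $\hat G\in\mathcal G$, and $e(T,\hat G)\le\epsilon$ with probability greater than $1/2$.

Definition 1 is the requirement of [1, eq. (20)]. Definition 2 covers every experiment of length $n$ that starts from rest, including adaptive and repeated experiments with inputs of any size, because all of these can be simulated from $P_nT$. We use only one consequence of it:

$$T,T'\in\mathcal I(\gamma),\ \ P_nT=P_nT'\quad\Longrightarrow\quad \max\{e(T,G),e(T',G)\}\le\epsilon\ \text{ for some }G\in\mathcal G. \tag{2}$$

By scaling, a linear model set that is not weakly identifiable has an error floor proportional to $\gamma$ at every data length.

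Call a sequence $Y_j\in\mathcal T$ *remote* if it is bounded and converges coefficientwise to zero.

*Definition 3:* The norm satisfies the *tail condition* if, for all $H,H'\in\mathcal T$ and every remote sequence,

$$\|H\|\le\|H'\|\quad\Longrightarrow\quad\limsup_{j\to\infty}\big(\|H+Y_j\|-\|H'+Y_j\|\big)\le0 . \tag{3}$$

### A. Prediction-Error and Finite-Sample Methods

Under undermodeling, prediction-error estimates with a fixed noise model converge to a minimizer of a weighted $\mathcal H^2$ criterion [2]. Modern finite-sample analyses [3]–[5] bound the error in terms of the decay of the true system or the size of its truncated tail. These quantities do not become uniformly small on $\mathcal I(\gamma)$. Uniform convergence was studied further by convex methods in [6]. Our question is which criteria can be minimized uniformly by any method.

### B. Set-Membership Identification and Optimal Recovery

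Restricted-complexity estimation is studied in [7]. Optimal recovery over priors of the form $\mathcal I(\gamma)$ is developed in [8] and applied to systems in [9]. That theory seeks the least worst-case error for given measurements. We ask when the excess over each system's own best approximation can be driven to zero. Density estimation has an analogous obstruction: in total variation, the best approximation factor for an estimate chosen from a finite class is three [10].

### C. Geometry of Banach Spaces

Condition (3) is Kalton's property (M\*), with coefficientwise convergence in the role of weak\* convergence. It was introduced to study $M$-ideals of compact operators [11], [12]. It is classical that Hilbert spaces and $\ell_r$, $1\le r<\infty$, have it and that $L^r$, $r\ne2$, does not. Kalton also has an isomorphic result for nonatomic lattices that is a relative of Theorem 2. To our knowledge, the equivalence with identifiability and Theorems 2–5 are new.

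## V. Input Design

A general admissible norm bounds the coefficients of the residual but not their sum. We therefore need a waveform whose autocorrelation sidelobes have a small *sum*. A chirp specified in the frequency domain, as in radar pulse compression [13], has this property. With several inputs we apply it to one channel after another at increasing amplitudes, a device also used in [14].

*Lemma 1:* For each integer $K\ge1$ there are an input of length $n=6qK$ and a linear map $\mathcal C$, from output records to FIR systems of length $K$, with the following property. For $1\le L\le K$ and $0<\delta<1$, with probability at least $1-\delta$,

$$|\mathcal C(Su+w)-S|_L\le CK^{-1/(2q)}\Big(\sup_k|s(k)|+\sigma\sqrt{\log(2L/\delta)}\Big) \tag{4}$$

simultaneously for all systems $S$ with bounded coefficients $s(k)$.

*Proof:* See the Appendix. ∎

Since $y-Gu=(T-G)u+w$, we can apply (4) to the residual of any candidate model. The size of $T$ itself plays no role.

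## VI. A Necessary and Sufficient Condition

*Theorem 1:* For an admissible space, the following are equivalent.

1. Every one-parameter model set is weakly identifiable.
2. The norm satisfies the tail condition.
3. Every regular model set is identifiable.

Statement 3 implies statement 1 by taking $\sigma=0$. The next two subsections prove the other implications.

### A. One-Parameter Models

The following lemma turns common minimizers along lines into a ranking of all points of a plane.

*Lemma 2:* Let $\mathcal E\subset\mathcal T$ be a two-dimensional subspace, let $H,H'\in\mathcal E$ have norm $R>0$, and let $K\ge3$. There are $K$ affine lines in $\mathcal E$, each at distance $R$ from the origin, with the following property. Let $Y\in\mathcal T$ and $0<\epsilon\le R$. Suppose each line contains a point that minimizes both $\|x\|$ and $\|x+Y\|$ on that line to within $\epsilon$. Then

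$$\|H+Y\|\le\|H'+Y\|+70R/K+7K\epsilon . \tag{5}$$

*Proof:* See the Appendix. ∎

To apply the lemma, write one of its lines as $\{x-\theta G\}$ with $\|x\|=R$, and take $\{\theta G\}$ as the model set. If $P_nY=0$ and $\gamma\ge R+\|Y\|$, then (2) applies to the systems $x$ and $x+Y$. It supplies the required point on that line.

*Proposition 2:* If all one-parameter model sets in a plane $\mathcal E$ are weakly identifiable, then (3) holds for $H,H'\in\mathcal E$. In particular, if all one-parameter FIR model sets are weakly identifiable, then (3) holds for all FIR systems $H,H'$.

*Proof:* Suppose first that $\|H\|=\|H'\|=R>0$. Fix $K$, and put $\epsilon=R/K^2$ and $\gamma=R+1+\sup_j\|Y_j\|$. Choose $n$ so that (2) holds for all $K$ model sets. Since $\|P_nY_j\|\to0$, we may apply (5) to $Y_j-P_nY_j$ for large $j$. The upper limit in (3) is then at most $77R/K$, and $K$ is arbitrary.

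If $\|H\|<\|H'\|$, write $H$ as a convex combination of two points of $\mathcal E$ of norm $\|H'\|$ and use convexity. The case $H'=0$ is trivial. ∎

Thus statement 1 implies statement 2. This argument did not use admissibility.

### B. General Model Sets

Assume (3), let $\mathcal G$ be regular, and fix $\gamma$ and $\epsilon$. By Lemma 1 and A1, for any $L$ and $\eta>0$ a sufficiently long experiment gives

$$|\mathcal C(Su+w)-S|_L\le\eta(1+\|S\|)\qquad\text{for all }S\in\mathcal T \tag{6}$$

with probability at least $1-\delta$. We work on this event and choose $L$ and $\eta$ below.

*Step 1) A coarse model.* The closure of $\{H/(1+\|H\|):H\in\mathcal G-\mathcal G,\ \|H\|\ge1\}$ is compact and omits zero. Hence there are $L_0$ and $c>0$ such that $|H|_{L_0}\ge c\|H\|$ for all these $H$. We require $L\ge L_0$ and $\eta\le\min(1,c/2)$.

Put $b=(C_0+1)(\gamma+1)$. From the data, select $G_0\in\mathcal G$ with $|\mathcal C(y-G_0u)|_{L_0}\le b$. Such a model exists, because any $G_T\in\mathcal G$ with $\|T-G_T\|\le\gamma$ qualifies. For $H=G_T-G_0$, (6) gives

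$$|H|_{L_0}\le C_0\gamma+b+\eta(1+\gamma+\|H\|)\le2b+\eta\|H\|.$$

Consequently $\|T-G_0\|\le R:=\gamma+1+4b/c$. The radius $R$ does not depend on $L$ or $\eta$.

*Step 2) A finite list of residuals.* Let $\mathcal B$ be the closed ball of radius $R$, with the topology of coefficientwise convergence. Let $\mathcal D$ be the norm closure of $\{H\in\mathcal G-\mathcal G:\|H\|\le2R\}$, which is norm compact. We claim that each $S\in\mathcal B$ has a neighborhood in $\mathcal B$ whose members $S'$ satisfy

$$\|S-H\|\le\|S-H'\|+\epsilon/2\ \Longrightarrow\ \|S'-H\|\le\|S'-H'\|+\epsilon \tag{7}$$

for all $H,H'\in\mathcal D$.

If not, compactness of $\mathcal D$ gives $H,H'$ satisfying the premise of (7), and a remote sequence $Y_j=S_j'-S$, such that

$$\liminf_j\big(\|S-H+Y_j\|-\|S-H'+Y_j\|\big)\ge\epsilon.$$

But $S-H$ lies within $\epsilon/2$ of a system of norm at most $\|S-H'\|$. This contradicts (3) and proves the claim.

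Choose $L_S$ and $\eta_S$ so that (7) holds whenever $S'\in\mathcal B$ and $|S'-S|_{L_S}<3\eta_S$. Finitely many of the sets $\{S':|S'-S|_{L_S}<\eta_S\}$ cover $\mathcal B$. Take $L\ge L_S$ and $\eta(1+R)\le\eta_S$ for each of their centers $S$.

*Step 3) Refinement.* By (6), some center satisfies $|\mathcal C(y-G_0u)-S|_{L_S}<2\eta_S$. Select one. Then (7) holds with $S'=T-G_0$.

Let $\hat G$ minimize $\|G_0+S-G\|$ to within $\epsilon/2$ over the models with $\|G-G_0\|\le2R$. By (7), $\|T-\hat G\|\le\|T-G\|+\epsilon$ for all these models. Every other model is farther from $T$ than $G_0$ is. This proves Theorem 1. ∎

*Remark 1:* Some compactness is necessary. Suppose $\mathcal G$ contains a bounded sequence with no convergent subsequence. Pass to a uniformly separated subsequence that converges coefficientwise. In white noise, its members give output distributions that are arbitrarily close, so $\mathcal G$ is not identifiable. Hence, under the tail condition, a bounded model set is identifiable exactly when its closure is compact.

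The margin $\rho<1$ is needed for the same reason. If $(1-\lambda)^{-1}\notin\mathcal T$, then by A2 the scalar systems $(1-z\lambda)^{-1}$, scaled to norm one, are remote as $z\uparrow1$.

### C. Examples

*Corollary 1:* All finite-dimensional subspaces and all nonempty subsets of $\mathcal R(d,\rho)$ are identifiable in each of the following:

1. any admissible Hilbert space;
2. any admissible space with $\|T\|^r=\sum_i\pi_i(T)^r$, where $1\le r<\infty$ and each seminorm $\pi_i$ tends to zero on remote sequences, for example $\ell_r$;
3. the space normed by the trace norm of the Hankel matrix $(t(i+k))_{i,k\ge0}$.

*Proof:* It suffices to show that $\|H+Y_j\|^r-\|Y_j\|^r\to\|H\|^r$ for some $r\ge1$. In case 1 a remote sequence is weakly null, and $r=2$ works. In case 2, split the sum at an index beyond which the contribution of $H$ is small.

In case 3, admissibility follows from lower semicontinuity of the trace norm. The bound $\sum_k(k+1)|t(k)|^2\le\|T\|^2$ shows that a remote sequence tends to zero in $\ell_2$. For fixed $m$, the first $m$ block rows and columns of its Hankel matrices therefore tend to zero in trace norm. The Hankel matrix of $H$ is approximated in trace norm by its leading $m\times m$ blocks. Since the trace norm is additive on block-diagonal matrices, $r=1$ works. ∎

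This answers the question in [1] about rational model structures, as far as uniform convergence is concerned. The estimator above comes from compactness and carries no rate. An explicit estimator with a rate is given in Section IX.

## VII. Identification in Frequency-Domain Norms

Let $p=q=1$. We call $\|\cdot\|$ a *magnitude norm* if

$$\|T\|=\nu\big(|T(e^{\mathrm i\omega})|\big)\qquad\text{for all FIR }T,$$

where $\nu$ is a seminorm on the real continuous functions on $[0,\pi]$ such that $|f|\le|g|$ implies $\nu(f)\le\nu(g)$. This class contains the weighted $\mathcal H_\infty$ and $L^r$ criteria, mixed $\mathcal H^2/\mathcal H_\infty$ criteria, and maxima of band-limited errors.

*Theorem 2:* Suppose all one-parameter FIR model sets are weakly identifiable in a magnitude norm. Then there is a finite positive measure $\mu$ such that

$$\|T\|^2=\int_{[0,\pi]}|T(e^{\mathrm i\omega})|^2\,d\mu(\omega)\qquad\text{for all FIR }T .$$

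*Proof:* Normalize so that $\nu(1)=1$. Put $\lambda=e^{\mathrm i\omega}$, and write $\|f\|=\nu(|f|)$ for every complex continuous $f$. This seminorm is at most $\sup|f|$. It is unchanged by conjugation and by multiplication by $\lambda$.

Consider $x_0+\lambda^Nx_1+\dots+\lambda^{kN}x_k$, where the $x_i$ are fixed Laurent polynomials with real coefficients. Proposition 2 gives the following *replacement rule*. Replacing $x_0$ by another such polynomial of no larger norm increases the norm of the sum by at most $o(1)$ as $N\to\infty$. By conjugation, the same holds for $x_k$.

*Step 1)* We show that, for Laurent polynomials $x,y$ with real coefficients,

$$\limsup_N\|x+\lambda^Ny\|^2\le\|x\|^2+\|y\|^2 . \tag{8}$$

By replacement and scaling, it suffices to show for $s>0$ that $\kappa:=\limsup_N\|1+s\lambda^N\|\le\sqrt{1+s^2}$.

We use a recursion of Rudin–Shapiro type [15]. Start with $x_0=y_0=1$ and put

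$$x_{j+1}=x_j+s\lambda^{N_j}y_j,\qquad y_{j+1}=-sx_j+\lambda^{N_j}y_j .$$

Then $|x_j|^2+|y_j|^2=2(1+s^2)^j$ at every frequency. Let $m_j=\min(\|x_j\|,\|y_j\|)$ and $0<\kappa'<\kappa$. Since $|s+\lambda^N|=|1+s\lambda^N|$, the replacement rule lets us choose $N_j$ with $m_{j+1}\ge\kappa'm_j$. Thus $\kappa'^{\,2j}\le2(1+s^2)^j$ for all $j$, which proves (8).

*Step 2)* For real cosine polynomials $f\ne0$ and $g$,

$$\limsup_N\big|\,\|f+g\cos2N\omega\|-\|f\|\,\big|\le\frac{\|g\|^2}{2\|f\|}. \tag{9}$$

Indeed, $|f\pm g\cos2N\omega|\le|f\pm\lambda^{2N}g|$, so (8) gives the upper estimate for both signs. The mean of the two norms is at least $\|f\|$, which gives the lower estimate.

*Step 3)* Let $f>0$ and $h$ be real cosine polynomials, and consider

$$W_N=f+sfh(\lambda^N-\lambda^{-N}).$$

As $s\to0$, uniformly in $N$ and $\omega$,

$$|W_N|=f\sqrt{1+4s^2h^2\sin^2N\omega}=f(1+s^2h^2)-s^2fh^2\cos2N\omega+O(s^4).$$

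By (9), every limit point of $\|W_N\|$ is within $O(s^4)$ of $\|f(1+s^2h^2)\|$.

Now apply the replacement rule to both end terms of $\lambda^NW_N$. It shows that replacing $h$ by the constant $\|fh\|/\|f\|$ changes $\|W_N\|$ by $o(1)$. Therefore

$$\|f(1+s^2h^2)\|=\|f\|+s^2\|fh\|^2/\|f\|+O(s^4). \tag{10}$$

*Step 4)* By convexity, the derivative $D(g)=\lim_{t\downarrow0}(\nu(f+tfg)-\nu(f))/t$ exists. It is continuous under uniform convergence of $g$. Hence (10) gives $D(h^2)=\nu(fh)^2/\nu(f)$ for every real continuous $h$. Homogeneity of $\nu$ gives $D(g+1)=D(g)+\nu(f)$. Together these imply

$$\nu\big(f\sqrt{h^2+1}\big)^2=\nu(fh)^2+\nu(f)^2 .$$

By density, $F\mapsto\nu(\sqrt F)^2$ is additive on the nonnegative continuous functions. It is also positively homogeneous. The Riesz representation theorem supplies $\mu$. ∎

Conversely, every admissible weighted $\mathcal H^2$ space is covered by Corollary 1. The least-squares criterion of prediction-error theory is thus the only kind of magnitude norm for which the MUD principle can succeed in general.

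## VIII. Identification in Induced Norms

A norm $\|\cdot\|_{\mathcal S}$ on finitely supported real sequences is *symmetric* if it is invariant under permutations and sign changes of the samples. Examples are the $\ell_r$, Orlicz, and Lorentz norms. For vector signals, fix arbitrary norms on $\mathbb R^q$ and $\mathbb R^p$ and apply $\|\cdot\|_{\mathcal S}$ to the sequence of sample norms. In the scalar case both sample norms are the absolute value. The induced gain of an FIR system is $\sup_{x\ne0}\|Tx\|_{\mathcal S}/\|x\|_{\mathcal S}$.

*Theorem 3:* Suppose $\|\cdot\|$ agrees on FIR systems with the gain induced by a symmetric signal norm.

1. If $p=q=1$ and all one-parameter FIR model sets are weakly identifiable, then $\|T\|=\|T\|_1$ for every FIR system.
2. If $p,q\ge2$, then some one-parameter FIR model set is not weakly identifiable.

Write $x^*(1)\ge x^*(2)\ge\cdots$ for the ordered sample norms of $x$. We use Ky Fan's dominance theorem [16]: if $\sum_{k\le m}x^*(k)\le\sum_{k\le m}z^*(k)$ for every $m$, then $\|x\|_{\mathcal S}\le\|z\|_{\mathcal S}$.

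### A. Scalar Systems

Let $D_sx$ repeat each sample of $x$ exactly $s$ times. Following Boyd [17], define

$$\alpha_s=\sup_{x\neq0}\frac{\|D_sx\|_{\mathcal S}}{s\|x\|_{\mathcal S}},\qquad \beta_s=\sup_{x\ne0}\frac{\|x\|_{\mathcal S}}{\|D_sx\|_{\mathcal S}} .$$

Both sequences are at most one and submultiplicative in $s$. The last part of the next lemma is an elementary form of Boyd's interpolation argument.

*Lemma 3:* Every scalar FIR system $T$ satisfies:

1. $\|T\|_\infty\le\|T\|\le\|T\|_1$;
2. $\|T\|\ge\max(\alpha_s,\beta_s)\|T\|_1$ if $T$ has length $s$;
3. $\|T\|\le(\alpha_s+\beta_s)\|T\|_1+s^{3/2}\|T\|_\infty$ for every $s$.

*Proof:* See the Appendix. ∎

We also need a bank of filters. For $L\ge2$, put $\omega_i=2\pi i/L$ and $\psi(\omega)=|L^{-1}\sum_{k=0}^{L-1}e^{\mathrm ik\omega}|^2$. Define

$$F_i(e^{\mathrm i\omega})=e^{\mathrm iL\omega}\big[\psi(\omega-\omega_i)+\psi(\omega+\omega_i)\big],\qquad i=1,\dots,L .$$

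The Fourier coefficients of $\psi$ are nonnegative and sum to one, and $\sum_i\psi(\omega-\omega_i)=1$. Hence the $F_i$ are real FIR systems of length $2L$, and

$$\|F_i\|_1\le2,\qquad F_i(e^{\mathrm i\omega_i})\ge1,\qquad\sum_i|F_i(e^{\mathrm i\omega})|=2. \tag{11}$$

*Proof of Theorem 3, part 1:* If $\alpha_s=1$ for all $s$, or $\beta_s=1$ for all $s$, Lemma 3 shows that the gain is $\ell_1$. Otherwise submultiplicativity gives an $s$ with $\alpha_s+\beta_s\le1/4$. We show that this contradicts Proposition 2.

Put $H_0=0$ and $H_i=H_{i-1}+\lambda^{N_i}F_i$. The system $H_{i-1}$ has the same norm as the constant $c=\|H_{i-1}\|$. By (3) and (11), a sufficiently large multiple $N_i$ of $L$ gives

$$\|H_i\|\ge\|c+\lambda^{N_i}F_i\|-1/L\ge\|c+\lambda^{N_i}F_i\|_\infty-1/L\ge c+1-1/L .$$

Thus $\|H_L\|\ge L-1$. On the other hand, $\|H_L\|_1\le2L$ and $\|H_L\|_\infty\le2$, so Lemma 3 gives $\|H_L\|\le L/2+2s^{3/2}$. These bounds conflict for large $L$. ∎

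For $\ell_r$ signals, $\alpha_s=s^{1/r-1}$ and $\beta_s=s^{-1/r}$. The proof therefore excludes every $1<r<\infty$. The cases $r=1$ and $r=\infty$ give the $\ell_1$ norm, which Corollary 1 covers.

### B. Multivariable Systems

*Proof of Theorem 3, part 2:* Here $|\cdot|$ denotes the chosen sample norms and their duals.

Every normed space of dimension at least two contains unit vectors $f,f'$ with $|f\pm f'|<2$. To see this, choose unit vectors with $|f+f'|=|f-f'|$, which is possible by continuity. If the common value is two, use $(f+f')/2$ and $(f-f')/2$ instead.

Choose such a pair $f,f'$ in the output space and such a pair $v,v'$ in the dual of the input space. Let $\kappa<2$ be the largest of $|f\pm f'|$ and $|v\pm v'|$. The constant systems $E=fv^{\mathsf T}$ and $E'=f'v'^{\mathsf T}$ have gain one. Lemma 3 applied to $1+\lambda^N$ gives $\|E+\lambda^NE\|=2$.

The system $F=E'+\lambda^NE$ has gain at most $\kappa$ on both $\ell_1$ and $\ell_\infty$ signals. Given $x$ and $m$, clip the samples of $x$ radially at level $x^*(m)$. The remainder has $\ell_1$ norm $\sum_{k\le m}x^*(k)-mx^*(m)$. It follows that

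$$\sum_{k\le m}(Fx)^*(k)\le\kappa\sum_{k\le m}x^*(k).$$

Hence $\|E'+\lambda^NE\|\le\kappa$ for all $N$. This violates (3), and Proposition 2 completes the proof. ∎

In particular, the positive result for $\ell_1$ does not extend to the multivariable peak-to-peak gain.

## IX. Identification for Robust Control

An error bound can be used in an $\mathcal H_\infty$ small-gain test whenever $\|T\|_\infty\le\|T\|$ for all $T$. The conservatism of such a norm at memory $N$ is

$$\Gamma(N)=\sup\{\|T\|/\|T\|_\infty:\ T\ne0\text{ is FIR of length }N\}.$$

It has order $\sqrt N$ for $\ell_1$ and order $N$ for the Hardy–Sobolev norm of Section III. We determine how slowly it can grow.

### A. A Norm Close to $\mathcal H_\infty$

Fix $a\ge2$. For $j\ge0$ put $r_j=1-2^{-a^j}$ and $T_{[j]}(\lambda)=T(r_j\lambda)$, and let $T_{[-1]}=0$. For systems analytic in the unit disc, define

$$\|T\|_{(a)}=\sum_{j\ge0}\|T_{[j]}-T_{[j-1]}\|_\infty . \tag{12}$$

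This is a variant, with much sparser scales, of the norm of the Besov algebra $B^0_{\infty,1}$ [18].

We say that $\mathcal G$ has *memory at most* $m\ge1$ if $\|dH/d\lambda\|_\infty\le m\|H\|_\infty$ for all $H\in\mathcal G-\mathcal G$. The rational Bernstein inequality [19] gives

$$\|dH/d\lambda\|_\infty\le d\,\frac{1+\rho}{1-\rho}\,\|H\|_\infty,\qquad H\in\mathcal R(d,\rho).$$

The matrix case follows by applying the scalar inequality to $v^*Hv'$ for complex unit vectors $v,v'$. Thus $\mathcal R(d,\rho)$ has memory at most $4d/(1-\rho)$. The FIR systems of length $m$ have memory at most $m$.

*Theorem 4:* The norm (12) defines an admissible space and satisfies the tail condition. Moreover:

1. $\|T\|_\infty\le\|T\|_{(a)}\le\|T\|_1$ and $\|TS\|_{(a)}\le\|T\|_{(a)}\|S\|_{(a)}$.
2. $\Gamma(N)\le2\log_a\log_2N+4$ for $N\ge2$.
3. If $\mathcal G$ has memory at most $m$ and $0<\epsilon\le\gamma$, the requirement of Definition 1 can be met with

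$$n\le\Big[C\,(20m\gamma/\epsilon)^{6a}\,(1+\sigma^2/\gamma^2)\log(2/\delta)\Big]^q . \tag{13}$$

*Proof:* We drop the subscript $(a)$. Write $\|T\|_{\le J}$ and $\|T\|_{>J}$ for the parts of (12) with $j\le J$ and $j>J$.

*Step 1) Properties of the norm.* Telescoping gives $\|T_{[J]}\|_\infty\le\|T\|_{\le J}$ and $\|E\lambda^k\|_{\le J}=|E|r_J^k$. These yield the comparisons in part 1. The identity

$$(TS)_{[j]}-(TS)_{[j-1]}=(T_{[j]}-T_{[j-1]})S_{[j]}+T_{[j-1]}(S_{[j]}-S_{[j-1]})$$

bounds the $j$th term for $TS$ by $\|T\|_{\le j}\|S\|_{\le j}-\|T\|_{\le j-1}\|S\|_{\le j-1}$. Summing proves submultiplicativity.

On bounded sets, coefficientwise convergence implies uniform convergence on smaller discs. Each term of (12) is therefore continuous under it. This gives A2, hence completeness, and it gives (3) as in case 2 of Corollary 1. Axiom A1 follows from part 1.

Integrating along radii, we obtain

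$$\|T\|_{>J}\le(1-r_J)\|dT/d\lambda\|_\infty . \tag{14}$$

For an FIR system of length $N$, take $J=\lceil\log_a\log_2N\rceil$. Then $\|T\|_{>J}\le\|T\|_\infty$ and $\|T\|_{\le J}\le(2J+1)\|T\|_\infty$. This proves part 2.

*Step 2) The estimator.* Put $\beta=\epsilon/(20\gamma)$ and $z=m/\beta\ge20$. Let $J$ be the least index with $M:=2^{a^J}\ge z$, and let $L=\lceil M\log(2M/\beta)\rceil$. Then $M\le z^a$, $L\le z^{2a}$, and $\sum_{k\ge L}r_J^k\le\beta/2$.

Apply Lemma 1 with

$$K=\Big\lceil CL^2\beta^{-2}\big(1+\sigma^2\gamma^{-2}\log(2L/\delta)\big)\Big\rceil^q .$$

The data length satisfies (13), because $\log(2L/\delta)\le z^a\log(2/\delta)$. With probability at least $1-\delta$, every $S\in\mathcal T$ satisfies

$$\|P_L\mathcal C(Su+w)-S\|_{\le J}\le L\,|\mathcal C(Su+w)-S|_L+\tfrac\beta2\|S\|\le\beta(\|S\|+\gamma). \tag{15}$$

Choose $\hat G\in\mathcal G$ to minimize

$$\|P_L\mathcal C(y-Gu)\|_{\le J} \tag{16}$$

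to within $\beta\gamma$.

*Step 3) The error.* Choose $G_0\in\mathcal G$ with $e(T,G_0)\le\beta\gamma$, so that $\|T-G_0\|\le2\gamma$. Put $D=\|\hat G-G_0\|$. Applying (15) to both residuals gives

$$\|T-\hat G\|_{\le J}\le\|T-G_0\|_{\le J}+7\beta\gamma+\beta D .$$

By (14) and the memory bound, $\|T-\hat G\|_{>J}\le\|T-G_0\|_{>J}+\beta D$. Adding the two inequalities,

$$\|T-\hat G\|\le\|T-G_0\|+7\beta\gamma+2\beta D .$$

Hence $D\le4\gamma+7\beta\gamma+2\beta D$. Since $\beta\le1/20$, we get $D\le5\gamma$. Therefore $e(T,\hat G)\le18\beta\gamma\le\epsilon$. ∎

*Remark 2:* The estimate satisfies $\|T-\hat G\|_\infty\le\gamma+\epsilon$, and (13) does not depend on the gain of the plant. For linear model sets, (16) is a convex program. We make no computational claim for rational model sets, and the exponent in (13) has not been optimized.

### B. Optimality

Say that a scalar norm has *sample exponent* $a$ if, for some constant $c$, the following holds. For every $m$, every one-parameter FIR model set of length $m$, and all $0<\epsilon\le\gamma$, the requirement of Definition 2 can be met with $n\le(cm\gamma/\epsilon)^a$.

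*Theorem 5:* Every scalar norm that dominates $\mathcal H_\infty$ and has sample exponent $a\ge2$ satisfies

$$\liminf_{N\to\infty}\frac{\Gamma(N)}{\log_a\log N}\ge\frac1{20}.$$

*Proof:*

*Step 1) A quantitative tail condition.* Fix an integer $L\ge10$ and put $R=L/10$. Apply Lemma 2 with $K=56L$, $\epsilon=1/(56K)$, and $\gamma=2R$. We obtain $c_1\ge1$, independent of $L$ and $m$, such that

$$\big|\,\|H+Y\|-\|H'+Y\|\,\big|\le1/4 \tag{17}$$

whenever $H,H'$ have length $m\ge2$ and norm $R$, $\|Y\|\le R$, and $P_nY=0$ for some $n\ge(c_1mL^2)^a$.

Put $m_1=2$. Let $N_j$ be the least multiple of $L$ that is at least $(c_1m_jL^2)^a$, and put $m_{j+1}=N_j+2L$. Then $m_{j+1}\le(2c_1m_jL^2)^a$, so

$$\log_a\log m_{L+1}\le L+O(\log\log L).$$

Since $\Gamma$ is nondecreasing, it suffices to prove $\Gamma(m_{L+1})>L/20$. Suppose this fails.

*Step 2) Increments.* For $1\le i,j\le L$, let $Y_{ij}=\lambda^{N_j}F_i$. By (11), any sum of these systems with distinct indices $i$ has $\mathcal H_\infty$ norm at most two. Its norm is therefore at most $R$.

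Let $H_0$ be a constant of norm $R$, and put $\Delta_{ij}=\|H_0+Y_{ij}\|-R$. For $H$ of length $m_j$, we claim that

$$\|H+Y_{ij}\|\le\max(R,\|H\|)+\Delta_{ij}+1/4, \tag{18}$$

$$\|H+Y_{ij}\|\ge\|H\|+\Delta_{ij}-1/4\qquad\text{if }\|H\|\le R . \tag{19}$$

Let $\tilde H$ be $H$ rescaled to norm $R$, with $\tilde H=H_0$ if $H=0$. Inequality (17) and the triangle inequality give (19), and they give (18) when $\|H\|\ge R$. When $\|H\|<R$, inequality (18) follows because $H$ is a convex combination of $\pm\tilde H$.

*Step 3) Counting.* Call $(i,j)$ *good* if $\Delta_{ij}\ge1/2$.

Fix $i$, and suppose that $k$ pairs $(i,j)$ are not good. Add the corresponding $Y_{ij}$ in increasing order of $j$. By (18), the sum has norm at most $R+3k/4$. Its value at frequency $\omega_i$ is at least $k$. Hence $k\le4R=0.4L$.

Every $i$ thus belongs to at least $0.6L$ good pairs. A greedy choice gives at least $0.6L$ good pairs with all $i$ distinct and all $j$ distinct. Add their systems in increasing order of $j$. All partial sums have norm at most $R$, so (19) shows that each addition raises the norm by at least $1/4$. The total has norm at least $0.15L>R$, a contradiction. ∎

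The scalar norm (12) has sample exponent $6a$. Theorems 4 and 5 therefore show that, for every sample exponent $a\ge12$, the least attainable conservatism has order $\log\log N/\log a$ as $N\to\infty$, up to absolute constants.

## X. Conclusion

For systems excited from rest, the scope of the MUD principle is decided by one property of the norm. In an admissible space, the tail condition is necessary for one-parameter models and sufficient for all regular model sets, including rational models with a stability margin. It leaves only weighted $\mathcal H^2$ among scalar magnitude norms, and only $\ell_1$ among scalar gains induced by symmetric signal norms. Polynomial sample complexity is nevertheless compatible with a norm that dominates $\mathcal H_\infty$, and the unavoidable conservatism is doubly logarithmic in the memory.

The results concern estimates that lie in the model set and have vanishing excess error. They do not rule out approximation within a constant factor, or identification of special model sets in norms that fail the tail condition. The best factor for a given norm and the sharp sample complexity for (12) are not determined here.

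## Appendix

### Proof of Lemma 1

*Step 1) The waveform.* On $[-\pi,\pi]$ let $\Phi(\omega)=2K\omega+K\omega|\omega|/\pi$, and put

$$U(t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm i\Psi(\omega)}\,d\omega,\qquad\Psi(\omega)=t\omega-\Phi(\omega),\quad t\in\mathbb Z .$$

The sequence $U$ is real. Its Fourier transform has modulus one, so its autocorrelation is the unit pulse. On each half interval, $|\Psi''|=2K/\pi$. Van der Corput's second derivative estimate, $|\int e^{\mathrm i\Psi}|\le8(\min|\Psi''|)^{-1/2}$ [20], gives $|U(t)|\le CK^{-1/2}$.

Suppose $t$ is at distance $\Delta\ge K$ from $[2K,4K]$, the range of $\Phi'$. Then $|\Psi'|\ge\Delta$. Both $e^{\mathrm i\Psi}$ and $\Psi'$ are continuous and periodic, so integration by parts gives

$$\int e^{\mathrm i\Psi}=\int e^{\mathrm i\Psi}\,\frac{\Psi''}{\mathrm i\,\Psi'^{\,2}} .$$

On each half interval, $\Psi''$ is constant and $\Psi'^{-3}$ is monotone. A second integration by parts gives $|U(t)|\le CK/\Delta^3$.

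Let $V$ be the restriction of $U$ to $[K,5K)$. Then $\|U-V\|_1\le C/K$, $\|U\|_1\le C\sqrt K$, and $\sum_tV(t)^2\le1$. The autocorrelation $r(\tau)=\sum_tV(t)V(t+\tau)$ therefore satisfies

$$|r(0)-1|+\sum_{\tau\ne0}|r(\tau)|\le2\|U\|_1\|U-V\|_1\le CK^{-1/2}. \tag{20}$$

*Step 2) Correlation.* For $i=1,\dots,q$, drive channel $i$ with $A_iV(t-6K(i-1))$, where $A_i=cK^{i/(2q)}$. The absolute constant $c$ is chosen so that all amplitudes are at most one. For $k<K$, define column $i$ of coefficient $k$ of $\mathcal Cy$ as

$$A_i^{-1}\sum_t y(t)\,V(t-6K(i-1)-k).$$

This uses only times before $6Ki$, so later channels contribute nothing. If $s_i$ is column $i$ of $s$, channel $i$ contributes $\sum_{l\ge0}s_i(l)r(k-l)$. By (20), this differs from $s_i(k)$ by at most $CK^{-1/2}\sup_l|s(l)|$. An earlier channel $i'$ contributes at most

$$(A_{i'}/A_i)\,\|r\|_1\sup_l|s(l)|\le CK^{-1/(2q)}\sup_l|s(l)|.$$

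Each entry of $\mathcal Cw$ is centered Gaussian with standard deviation at most $\sigma/A_1$. A union bound over $pqL$ entries proves (4). ∎

### Proof of Lemma 2

Scale so that $R=1$. By John's theorem, $\mathcal E$ has a Euclidean norm with $|x|\le\|x\|\le\sqrt2|x|$. Let $v_\theta$ be the Euclidean unit vector at angle $\theta$. The support function $h(\theta)=\max_{\|x\|\le1}\langle x,v_\theta\rangle$ is positive, at most one, and 1-Lipschitz.

Choose $\theta_0$ with $\langle H',v_{\theta_0}\rangle=h(\theta_0)$. Put $\alpha=2\pi/K$ and $\theta_i=\theta_0+i\alpha$, with indices modulo $K$. Abbreviate $v_i=v_{\theta_i}$ and $h_i=h(\theta_i)$. The lines are $\{x:\langle x,v_i\rangle=h_i\}$. Let $c_i$ be the assumed point on line $i$, so that $\|c_i\|\le1+\epsilon$.

The numbers $d_i^\pm=h_{i\pm1}-\langle c_i,v_{i\pm1}\rangle$ are at least $-\epsilon$. Since $v_{i+1}+v_{i-1}=2\cos\alpha\;v_i$,

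$$\sum_i(d_i^++d_i^-)=2(1-\cos\alpha)\sum_ih_i\le4\pi^2/K .$$

Hence $\sum_i|d_i^+|\le4\pi^2/K+4K\epsilon$.

Put $\tau(x)=\|x+Y\|$. The point $H'$ lies on line $0$, and $c_i+d_i^+v_{i+1}$ lies on line $i+1$. Therefore

$$\tau(c_0)\le\tau(H')+\epsilon,\qquad\tau(c_{i+1})\le\tau(c_i)+\sqrt2|d_i^+|+\epsilon .$$

Summing gives $\max_i\tau(c_i)\le\tau(H')+4\sqrt2\pi^2/K+7K\epsilon$.

For any $\theta$, choose $i$ with $|\theta-\theta_i|\le\alpha/2$. Since $|c_i|\le2$,

$$\langle c_i,v_\theta\rangle\ge h(\theta)-3\alpha/2\ge\langle H,v_\theta\rangle-3\alpha/2 .$$

Thus $H$ lies within Euclidean distance $3\pi/K$ of the convex hull of the $c_i$. Convexity of $\tau$ gives $\tau(H)\le\max_i\tau(c_i)+3\sqrt2\pi/K$. Finally, $\sqrt2(4\pi^2+3\pi)<70$. ∎

### Proof of Lemma 3

*Part 1.* Delays are isometries, which gives the upper bound.

For the lower bound, fix $\omega$ with $\omega/\pi$ irrational, and let $g=|T(e^{\mathrm i\omega})|$. Let $x(t)=\cos\omega t$ on $[0,M)$ and zero elsewhere, and let $b_M=\|x\|_{\mathcal S}$. For large $M$, at least half the samples have modulus at least $1/2$. Hence the indicator of $[0,M)$ has norm at most $4b_M$.

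After the transient, the output is $g\cos(\omega t+\varphi)$ for some phase $\varphi$. Given $\eta>0$, choose $k$ beyond the transient with $\omega k+\varphi$ within $\eta$ of a multiple of $2\pi$. Restricting the output to $[k,M)$ gives

$$\|T\|\,b_M\ge g\,(b_{M-k}-4\eta b_M).$$

Since $b_M$ is nondecreasing and $O(M)$, we have $\limsup_M b_{M-k}/b_M=1$. Thus $\|T\|\ge g$, and these frequencies are dense.

*Part 2.* Place the samples of any $x$ at spacing $s$. The output samples are then $t(k)x(i)$, $0\le k<s$. Take absolute values and average over the cyclic shifts of $k$. This shows that the output norm is at least $\|T\|_1\|D_sx\|_{\mathcal S}/s$, so $\|T\|\ge\alpha_s\|T\|_1$.

Next, replace each $x(i)$ by the block $x(i)\operatorname{sgn}t(s-1),\dots,x(i)\operatorname{sgn}t(0)$, with $\operatorname{sgn}0=1$. This input has norm $\|D_sx\|_{\mathcal S}$. The output at the end of block $i$ is $\|T\|_1x(i)$. Hence $\|T\|\ge\beta_s\|T\|_1$.

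*Part 3.* Fix $m$ and put $l=\lfloor m/s\rfloor$. Split $x$ into its $l$ largest samples, the samples of ranks $l+1$ to $sm$, and the rest. Apply the $\ell_1$, $\ell_2$, and $\ell_\infty$ gains of $T$ to these three parts. We obtain

$$\begin{aligned}\sum_{k\le m}(Tx)^*(k)&\le\|T\|_1\sum_{k\le l}x^*(k)+m\sqrt s\,\|T\|_\infty\,x^*(l+1)+m\|T\|_1x^*(sm)\\&\le\sum_{k\le m}\Big[\big(\|T\|_1/s+\sqrt s\,\|T\|_\infty\big)\,x^*(\lceil k/s\rceil)+\|T\|_1\,x^*(sk)\Big].\end{aligned}$$

The sequence $x^*(\lceil k/s\rceil)$ is $D_sx^*$ and has norm at most $s\alpha_s\|x\|_{\mathcal S}$. The sequence $z(k)=x^*(sk)$ satisfies $D_sz\le x^*$, so $\|z\|_{\mathcal S}\le\beta_s\|x\|_{\mathcal S}$. Ky Fan's theorem completes the proof. ∎
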